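# Metric-Private Near Neighbors in Every Normed Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well approximate near neighbor search can be solved under local metric differential privacy in an arbitrary finite-dimensional normed space $X$. When the protected radius equals the search radius, the optimal approximation factor under pure privacy is, up to universal constants, the absolutely summing constant $\pi_1(X)$ of Banach space theory. A relaxation of this constant governs approximate privacy, up to a polynomial change in $\delta$. The lower bounds hold for all non-interactive protocols, and a constant number of bits per user attains them. As consequences, we obtain tight bounds for all $\ell_p$ norms and identify the optimal spreading constant of random zero sets in every norm.

**Keywords**

approximate near neighbor search, extended differential privacy, local differential privacy, summing norms

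## 1 Introduction

Metric privacy lets a user hide a vector among nearby vectors while revealing roughly where it lies. Near neighbor search needs only such rough information, so the two notions should combine well. Aumüller and Jensen [6] study this combination on the Euclidean sphere: users publish randomized reports, and a server returns the users who appear to be close to a query. Their lower bound compares two inputs at a time. It allows the false positive rate to decay exponentially in the distance, whatever the dimension or the norm. They find a gap between this bound and their mechanisms, and suggest stronger lower bounds as future work.

We ask which property of a space determines the cost of private search. For releasing the vector itself, the geometry is irrelevant: pure metric privacy with parameter $\varepsilon$ forces error of order $d/\varepsilon$ in every $d$-dimensional norm [8, 16]. For search, the answer turns out to depend on the norm through a classical invariant. The *absolutely summing constant* $\pi_1(X)$ is the least $K$ such that all finite sequences in $X$ satisfy

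$$\sum_i\|v_i\|\le K\max_{\pm}\Big\|\sum_i\pm v_i\Big\|.$$

We prove that users at distance $R$ from a query can be rejected if and only if $\varepsilon R$ is at least of order $\pi_1(X)$.

To this end, we (i) extract a random linear functional from any private protocol, which gives the lower bound (Section 3), (ii) turn any mechanism that distinguishes far pairs into a search structure with one-bit reports (Sections 4 and 5), (iii) construct an optimal mechanism for each norm (Section 6), and (iv) evaluate the resulting bounds (Section 7). Section 9 discusses earlier work.

The table gives the optimal approximation factor at search radius $1/\varepsilon$. Here $L=\min\{d,\log(1/\delta)\}$, $D$ is the Banach–Mazur distance from $X$ to Euclidean space, and $p$ is fixed.

| Norm | $\delta=0$ | $0<\delta\le(6d)^{-6}$ |
|---|---|---|
| any $X$ | $\Theta(\pi_1(X))$ | $\Omega(D)$ and $O(D\sqrt{\log(1/\delta)})$ |
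| $\ell_p^d$, $1\le p\le2$ | $\Theta(\sqrt d)$ | $\Theta(d^{1/p-1/2}L^{1-1/p})$ |
| $\ell_p^d$, $2\le p\le\infty$ | $\Theta(d^{1-1/p})$ | $\Theta(d^{1/2-1/p}\sqrt L)$ |

Since $\pi_1(X)\ge\sqrt d$, pure privacy has a polynomial price in every norm. A polynomially small $\delta$ reduces that price to polylogarithmic exactly when the norm is within a polylogarithmic factor of Euclidean.

These results are information-theoretic, and we do not claim that the reports can be computed efficiently for every norm. Inputs range over the whole space. Section 7.3 treats arbitrary finite domains.

## 2 Preliminaries

### 2.1 Problem Statement

Let $X=(\mathbb R^d,\|\cdot\|)$. We write $\|\cdot\|_*$ for the dual norm, $|\cdot|_2$ for the Euclidean norm, and $t_+=\max\{t,0\}$. Logarithms are natural.

Each user $i\in[n]$ holds a point $x_i\in X$ and sends one report, computed from $x_i$, public coins, and independent private coins. Different users may run different mechanisms. Given a query $q$, the server returns a subset of $[n]$, which may depend on all reports.

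Fix $0\le r<R$. User $i$ is *close* if $\|x_i-q\|\le r$ and *far* if $\|x_i-q\|\ge R$. Following [6], a data structure solves $(r,R,P)$-ANN if, for every dataset and query, it returns each close user with probability at least $P$. Its *error* is the number of far users returned. The same definitions apply in any metric space.

### 2.2 Differential Privacy

A mechanism $\mathcal M$ is a Markov kernel into a standard Borel space, and $\mathcal M_x$ denotes its output law on input $x$. Public coins always count as part of the output.

**Definition 2.1** (Extended differential privacy [10, 15]). *A mechanism on a metric space $(\mathcal X,\rho)$ is $(\varepsilon,\delta)$-XDP if, for all inputs $x,y$ and all events $S$,*

$$\mathcal M_x(S)\le e^{\varepsilon\rho(x,y)}\mathcal M_y(S)+\delta .$$

In [6] this is written $(\varepsilon\|x-y\|,\delta)$-XDP. The case $\delta=0$ is called *pure*. Running $k$ independent copies gives $(k\varepsilon,k\delta)$-XDP [13]. Rearranging the definition bounds the total variation distance:

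$$\mathrm{TV}(\mathcal M_x,\mathcal M_y)\le\varepsilon\rho(x,y)+\delta.\tag{1}$$

**Definition 2.2.** *The private approximation factor $\mathrm{apx}_\delta(X)$ is the infimum of $R/r$ such that, for every $n$, $(r,R,3/4)$-ANN can be solved from $(1/r,\delta)$-XDP reports with expected error at most $n/4$ on every instance.*

By scaling, the choice of $r>0$ does not matter.

### 2.3 Summing Constants

**Definition 2.3.** *For $0\le\delta\le1$, a random vector $a\in\mathbb R^d$ is $\delta$-admissible if*

$$\mathbb E\big(|\langle a,v\rangle|-1\big)_+\le\delta\quad\text{whenever }\|v\|\le1 .$$

*Let $\Lambda_\delta(X)$ be the infimum of all $K$ for which some $\delta$-admissible $a$ satisfies $\|v\|\le K\,\mathbb E|\langle a,v\rangle|$ for every $v$.*

A vector is $0$-admissible exactly when $\|a\|_*\le1$ almost surely. Pietsch's domination theorem (Lemma A.1) therefore gives $\Lambda_0(X)=\pi_1(X)$. Replacing $a$ by $a/k$ shows that

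$$\Lambda_{\delta/k}(X)\le k\Lambda_\delta(X)\qquad(k\ge1).\tag{2}$$

Our main result is the following.

**Theorem 2.4.** *There is a universal constant $C$ such that, for every $d$-dimensional normed space $X$ and every $\delta\ge0$ with $36d\sqrt\delta\le1$,*

$$\tfrac16\,\Lambda_{36d\sqrt\delta}(X)\le\mathrm{apx}_\delta(X)\le C\,\Lambda_\delta(X).$$

*In particular, $\pi_1(X)/6\le\mathrm{apx}_0(X)\le C\pi_1(X)$.*

It follows from Theorems 3.2 and 6.4, which allow general radii and error probabilities.

## 3 An XDP Lower Bound for $(r,R,P)$-ANN

The idea is to differentiate the mechanism with respect to its input. Privacy bounds the gradient of the log-likelihood from above. Utility bounds it from below in every direction, once we average over the input. A mechanism need not be continuous, so we smooth it first.

**Lemma 3.1.** *Let $0<\gamma\le1$ and $\delta'=12d\sqrt\delta/\gamma\le1$. Suppose that for every bounded set $B\subset X$ there is an $(\varepsilon,\delta)$-XDP mechanism $\mathcal M$ on $X$ with $\mathrm{TV}(\mathcal M_x,\mathcal M_y)\ge\gamma$ for all $x,y\in B$ at distance $R$. Then $\varepsilon R\ge\gamma\Lambda_{\delta'}(X)/2$.*

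*Proof.* By John's theorem, choose coordinates with $|v|_2\le\|v\|\le\sqrt d\,|v|_2$. Let $W\sim\mathcal N(0,\tau^2I)$, where $\tau$ will tend to infinity. Choose $B$ so large that, with probability at least $1-1/\tau$, it contains the ball of radius $R$ around $W$. Let $\mathcal M$ be the corresponding mechanism.

*Smoothing.* Put $\sigma=\gamma/(8\varepsilon d)$. On input $x$, the mechanism $\widetilde{\mathcal M}$ draws $g\sim\mathcal N(0,I)$ and outputs $Z\sim\mathcal M_{x+\sigma g}$. Averaging the privacy inequality over $g$ shows that it is $(\varepsilon,\delta)$-XDP. Since $\mathbb E\|g\|\le d$ and $\delta\le\gamma/8$, inequality (1) gives $\mathrm{TV}(\widetilde{\mathcal M}_x,\mathcal M_x)\le\gamma/4$. Hence

$$\mathrm{TV}(\widetilde{\mathcal M}_x,\widetilde{\mathcal M}_y)\ge\gamma/2\quad\text{for }x,y\in B\text{ at distance }R.\tag{3}$$

Let $a_x=\mathbb E[g/\sigma\mid Z]$, a random vector of mean zero, and let $p_S(x)=\widetilde{\mathcal M}_x(S)$. Differentiating the Gaussian density gives, for $\|v\|\le1$,

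$$\partial_vp_S(x)=\mathbb E\big[\langle a_x,v\rangle\mathbf 1_S(Z)\big],$$

$$|\partial_v^2p_S(x)|=\sigma^{-2}\big|\mathbb E\big[(\langle g,v\rangle^2-|v|_2^2)\mathbf 1_S(Z)\big]\big|\le\sigma^{-2}.$$

*Privacy.* For $0<t\le1/\varepsilon$, Taylor's theorem and $e^{\varepsilon t}-1\le2\varepsilon t$ yield

$$t\,\partial_vp_S(x)\le p_S(x+tv)-p_S(x)+\frac{t^2}{2\sigma^2}\le2\varepsilon t\,p_S(x)+\delta+\frac{t^2}{2\sigma^2}.$$

Divide by $t$ and take $t=\sigma\sqrt\delta$, or let $t\to0$ if $\delta=0$. Choose $S=\{\langle a_x,v\rangle>2\varepsilon\}$, and add the same bound for $-v$. This gives

$$\mathbb E\big(|\langle a_x,v\rangle|-2\varepsilon\big)_+\le3\sqrt\delta/\sigma=2\varepsilon\delta'.$$

Thus $a_x/(2\varepsilon)$ is $\delta'$-admissible for every $x$.

*Utility.* Fix $v$ with $\|v\|=1$ and put

$$m(x)=\mathbb E|\langle a_x,v\rangle|=2\sup_S\partial_vp_S(x)\le1/\sigma .$$

If $x$ and $x+Rv$ lie in $B$, then (3) implies $\int_0^Rm(x+sv)\,ds\ge\gamma$. For $0\le s\le R$, the laws of $W$ and $W+sv$ are within total variation $R/\tau$. Taking $x=W$ and averaging, we get

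$$\gamma(1-1/\tau)\le R\Big(\mathbb E\,m(W)+\frac R{\tau\sigma}\Big).$$

Now run $\widetilde{\mathcal M}$ on $W$ and set $a=\mathbb E[g/\sigma\mid W,Z]$. Its law is a mixture of the laws of the $a_x$. Hence $a/(2\varepsilon)$ is $\delta'$-admissible, and $\mathbb E|\langle a,v\rangle|=\mathbb E\,m(W)\ge\gamma/R-o(1)$ uniformly over unit vectors $v$. Letting $\tau\to\infty$ gives $\Lambda_{\delta'}(X)\le2\varepsilon R/\gamma$. □

**Theorem 3.2.** *Let $\gamma,\delta'$ be as in Lemma 3.1, and assume $\varepsilon R<\gamma\Lambda_{\delta'}(X)/2$. For every $r\ge0$, any data structure that solves $(r,R,P)$-ANN from $(\varepsilon,\delta)$-XDP reports has expected error at least $(P-\gamma)n$ on some instance.*

*Proof.* Let $\mathcal M^i$ be the mechanism of user $i$. Consider the mechanism that picks a uniform $i\in[n]$ and releases $i$ together with the output of $\mathcal M^i$. It is $(\varepsilon,\delta)$-XDP. By Lemma 3.1, there are $x,q$ at distance $R$ with

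$$\frac1n\sum_i\mathrm{TV}(\mathcal M^i_x,\mathcal M^i_q)<\gamma .$$

Give every user the point $x$ and ask the query $q$, so that all users are far. If user $i$ alone held $q$ instead, it would be returned with probability at least $P$. The other reports can be simulated from the public coins, so this replacement changes the server's view by at most $\mathrm{TV}(\mathcal M^i_x,\mathcal M^i_q)$. User $i$ is therefore returned with probability at least $P-\mathrm{TV}(\mathcal M^i_x,\mathcal M^i_q)$. Summing over $i$ proves the claim. □

Below the threshold, the error is thus close to that of a server that ignores the reports and returns each user with probability $P$.

## 4 The PoissonBits Data Structure

The data structure works in any metric space $(\mathcal X,\rho)$. It is built from a *base family* $(f_x)_{x\in\mathcal X}$ of probability densities with respect to a $\sigma$-finite measure $\nu$ on a standard Borel space $\mathcal Z$.

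Let $\{(z_j,t_j)\}$ be a Poisson process on $\mathcal Z\times(0,\infty)$ with intensity $\nu\otimes\mathrm{Leb}$. Define

$$T(x)=\inf_j\frac{t_j}{f_x(z_j)},\qquad G(x)=-\log T(x),\qquad u(x)=e^{-T(x)}.\tag{4}$$

This is de Haan's representation of a max-stable process [12]. In channel simulation one transmits the index that attains the infimum [18, 19]. We use only the value of the infimum.

**Algorithm 1: PoissonBits construction procedure**

1. Draw $k$ independent copies $u_1,\dots,u_k$ of $u$ as public coins.
2. User $i$ draws independent bits $b_{i1},\dots,b_{ik}$ with $\Pr[b_{ij}=1]=\frac14+\frac12u_j(x_i)$.
3. The server stores the string $b_i$ with the identifier $i$.

**Algorithm 2: PoissonBits query procedure**

1. Draw a string $b$ from the query $q$ as in step 2 above.
2. Return every $i$ for which $b_i$ and $b$ differ in at most $(11/24+0.0075)k$ positions.

## 5 The Framework and its Analysis

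For $\xi\ge0$, write

$$H_\xi(x,y)=\int(f_x-e^\xi f_y)_+\,d\nu,$$

and let $\Delta(x,y)=H_0(x,y)$ be the total variation distance.

**Definition 5.1.** *A base family is $(\varepsilon_0,\delta_0)$-smooth if $e^{-\xi}H_\xi(x,y)\le\delta_0$ for all $x,y$, where $\xi=\varepsilon_0\rho(x,y)$. It is $(r,R)$-sensitive if $\Delta(x,y)\le0.04$ whenever $\rho(x,y)\le r$, and $\Delta(x,y)\ge0.6$ whenever $\rho(x,y)\ge R$.*

Smoothness is weaker than XDP because of the factor $e^{-\xi}$. Sensitivity only provides a separate test for each pair of points, whereas a query needs one test that works against all far points. The next lemma closes both gaps. It shows that the privacy and the utility of the base family are carried by a single real-valued random function.

**Lemma 5.2.** *Each $u(x)$ is uniform on $[0,1]$. For all $x,y$ and $\xi\ge0$,*

$$\mathbb E\big(G(x)-G(y)-\xi\big)_+=\log\big(1+e^{-\xi}H_\xi(x,y)\big),\tag{5}$$

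$$\mathbb E|u(x)-u(y)|=\frac{\Delta(x,y)}{2+\Delta(x,y)}.\tag{6}$$

*Proof.* Up to a null event, $T(x)>s$ holds when no point of the process lies below the graph of $sf_x$. This has probability $e^{-s}$, so $u(x)$ is uniform. In the same way, $\min\{T(x),e^{-\xi}T(y)\}$ is exponential with rate

$$\int\max\{f_x,e^\xi f_y\}\,d\nu=e^\xi+H_\xi(x,y).$$

An exponential variable $E$ of rate $\lambda$ has $\mathbb E[-\log E]=\log\lambda+c_0$, where $c_0$ is Euler's constant. Therefore

$$\mathbb E\max\{G(x),G(y)+\xi\}-\mathbb E[G(y)+\xi]=\log\big(e^\xi+H_\xi(x,y)\big)-\xi,$$

which is (5). Taking $\xi=0$ and using $\mathbb Ee^{-E}=\lambda/(1+\lambda)$ gives $\mathbb E\max\{u(x),u(y)\}=(1+\Delta)/(2+\Delta)$. Equation (6) follows from $|s-t|=2\max\{s,t\}-s-t$. □

**Theorem 5.3.** *Let $c=10^{-5}$. With an $(\varepsilon_0,\delta_0)$-smooth, $(r,R)$-sensitive base family, PoissonBits is $(k\varepsilon_0,k\delta_0)$-XDP. It solves $(r,R,1-e^{-ck})$-ANN with expected error at most $ne^{-ck}$.*

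*Proof.* Consider one bit, fix $x,y$, and let $\xi=\varepsilon_0\rho(x,y)$. Given the public coins, let $p_x,p_y$ be the two laws of the bit. The map $G\mapsto\exp(-e^{-G})$ is $1/e$-Lipschitz, and $p_y(b)\ge1/4$. Hence

$$p_x(b)-e^\xi p_y(b)\le\tfrac12|u(x)-u(y)|-\tfrac\xi4\le\tfrac14\big(|G(x)-G(y)|-\xi\big).$$

The left side is positive for at most one value of $b$. By (5), applied in both orders,

$$\mathbb E\sum_b\big(p_x(b)-e^\xi p_y(b)\big)_+\le\delta_0/2 .$$

So the bit together with the coins is $(\varepsilon_0,\delta_0)$-XDP, and composition proves the privacy claim.

Next, the bits drawn from $x$ and $q$ disagree with probability

$$\tfrac12-\tfrac12\,\mathbb E\big[(u(x)-\tfrac12)(u(q)-\tfrac12)\big]=\tfrac{11}{24}+\tfrac14\,\mathbb E\big(u(x)-u(q)\big)^2,$$

because $u(x)$ and $u(q)$ both have variance $1/12$. By (6), Jensen's inequality and $|u(x)-u(q)|\le1$, the last expectation lies between $\Delta^2/9$ and $\Delta/2$, where $\Delta=\Delta(x,q)$. The disagreement probability is thus at most $11/24+0.005$ for a close user and at least $11/24+0.01$ for a far user. The $k$ positions are independent. By Hoeffding's inequality, either kind of user is misclassified with probability at most $\exp(-2(0.0025)^2k)\le e^{-ck}$. □

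### 5.1 Time, space, and communication complexity

Each user sends $k$ bits. Once the query string is computed, Algorithm 2 takes time $O(nk)$.

If $k$ is a large multiple of $\log n$, then with high probability all close users are within Hamming distance $(11/24+0.006)k$ of the query string, and all far users are beyond $(11/24+0.009)k$. Whenever a close user exists, Hamming LSH [17] then finds a user who is not far in time $\widetilde O(n^{\varrho})$, for a universal $\varrho<1$. The query string is itself a private report, so the query can be protected as well.

## 6 Implementation via Moment Measures

Lemma 3.1 turned a mechanism into the law of a gradient. We now reverse this step and construct additive noise whose gradient has a prescribed law. The following lemma is the finitely supported symmetric case of a theorem of Cordero-Erausquin and Klartag [11]. A short proof is included in Appendix B.

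**Lemma 6.1** ([11]). *Let $a$ be a symmetric random vector whose support $\{a_1,\dots,a_m\}$ spans $\mathbb R^d$. There is a function $\psi(z)=\max_j(\langle a_j,z\rangle-h_j)$ such that $f=e^{-\psi}$ is a probability density and, for $Z\sim f$, the vector $\nabla\psi(Z)$ has the law of $a$.*

We use the base family $f_x(z)=f(z-x)$. The density $f$ is Lipschitz, and both $f$ and $\nabla f$ decay exponentially. This justifies the differentiations below.

### 6.1 Mechanism privacy

**Lemma 6.2.** *For $v=x-y$ and $\xi>0$,*

$$e^{-\xi}H_\xi(x,y)\le\frac{\mathbb E(\langle a,v\rangle-\xi)_+}{\xi}\qquad\text{and}\qquad\Delta(x,y)\le\tfrac12\mathbb E|\langle a,v\rangle| .$$

*Proof.* For a measurable set $S$, let $p(t)=\Pr[y+tv+Z\in S]$. Then

$$p'(t)=\mathbb E\big[\langle\nabla\psi(Z),v\rangle\mathbf 1_S(y+tv+Z)\big]\le\xi p(t)+\eta,$$

where $\eta=\mathbb E(\langle a,v\rangle-\xi)_+$. Integrating gives $p(1)-e^\xi p(0)\le\eta(e^\xi-1)/\xi$. Taking the supremum over $S$ proves the first claim. For the second, use $p'(t)\le\mathbb E\langle a,v\rangle_+=\frac12\mathbb E|\langle a,v\rangle|$. □

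### 6.2 Mechanism accuracy

A large derivative alone does not separate distant inputs, since a density could oscillate. Log-concavity rules this out. The next lemma is a functional form of an inequality of Schmuckenschläger for convex bodies [23].

**Lemma 6.3.** *For $v=x-y$, we have $\Delta(x,y)\ge1-\exp\big(-\frac12\mathbb E|\langle a,v\rangle|\big)$.*

*Proof.* Let

$$\omega(t)=\int\min\{f(z),f(z-tv)\}\,dz=1-\tfrac12\int|f(z)-f(z-tv)|\,dz .$$

The first integrand is log-concave in $(z,t)$, so $\omega$ is log-concave by Prékopa's theorem. Moreover, $\omega(0)=1$ and

$$\omega'(0+)=-\tfrac12\int|\partial_vf|=-\tfrac12\mathbb E|\langle a,v\rangle| .$$

Hence $1-\Delta(x,y)=\omega(1)\le\exp(\omega'(0+))$. □

**Theorem 6.4.** *Let $k\ge1$ be an integer, $0\le\delta\le1$, and $\Lambda=\Lambda_{\delta/k}(X)$. Suppose that $\varepsilon R\ge4k\Lambda$ and $r\le R/(100\Lambda)$. Then $(r,R,1-e^{-ck})$-ANN can be solved from $(\varepsilon,\delta)$-XDP reports of $k$ bits, with expected error at most $ne^{-ck}$.*

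*Proof.* Take a $(\delta/k)$-admissible $a$ with $\|v\|\le\frac32\Lambda\,\mathbb E|\langle a,v\rangle|$ for all $v$. Since $a$ is integrable, its conditional expectations on finite partitions approximate it in $L_1$. They remain admissible by Jensen's inequality. After also multiplying by a random sign, we may assume that $a$ is symmetric and finitely supported, with

$$\frac{\|v\|}{2\Lambda}\le\mathbb E|\langle a,v\rangle|\le2\|v\| .$$

The upper bound comes from admissibility. The lower bound shows that the support spans $\mathbb R^d$.

Put $\varepsilon_0=4\Lambda/R$ and apply Lemma 6.1 to $\varepsilon_0a$. Lemma 6.2 with $\xi=\varepsilon_0\|v\|$ shows that the base family is $(\varepsilon_0,\delta/k)$-smooth. It also gives $\Delta\le\varepsilon_0r\le0.04$ for close pairs. Lemma 6.3 gives $\Delta\ge1-1/e>0.6$ for far pairs. Since $k\varepsilon_0\le\varepsilon$, Theorem 5.3 applies. □

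*Proof of Theorem 2.4.* For the lower bound, use Theorem 3.2 with $\gamma=1/3$ and $\varepsilon=1/r$. If $R/r<\Lambda_{36d\sqrt\delta}(X)/6$, the expected error is at least $5n/12>n/4$ on some instance. For the upper bound, fix $k$ with $e^{-ck}\le1/4$. By Theorem 6.4 and (2), the ratio $R/r=100k^2\Lambda_\delta(X)$ suffices. □

Taking $k=\Theta(\log n)$ shows that, under pure privacy, approximation $O(\pi_1(X)\log n)$ brings the expected error below one.

## 7 Applications

### 7.1 Evaluating the constant

Lemma A.1 gives $\sqrt d\le\pi_1(X)\le d$. The next two results, proved in Appendix B, cover approximate privacy.

**Theorem 7.1.** *Let $D$ be the least factor within which $\|\cdot\|$ is equivalent to an inner product norm. For $0<\delta\le1/(4d^2)$,*

$$D/2\le\Lambda_\delta(X)\le D\sqrt{\pi\log(1/\delta)} .$$

**Theorem 7.2.** *Let $0\le\delta\le1/(4d^2)$ and $L=\min\{d,\log(1/\delta)\}$. With constants depending only on $p\in[1,\infty]$,*

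$$\Lambda_\delta(\ell_p^d)=\Theta\big(d^{|1/p-1/2|}\,L^{\min\{1/2,\,1-1/p\}}\big).$$

If $\delta\le(6d)^{-6}$, then $36d\sqrt\delta\le\min\{1/(4d^2),\delta^{1/6}\}$. The change of $\delta$ in Theorem 2.4 then affects $\log(1/\delta)$ by only a constant factor. This proves the table in Section 1. In $\ell_1^d$, allowing such a $\delta$ gains only a constant factor over pure privacy.

As a further example, consider $m\times m$ matrices under the operator norm, so that $d=m^2$. Let $a=ww'^{\mathsf T}$ for independent uniform unit vectors $w,w'$. Then $\|a\|_*=1$. The singular value decomposition and sign symmetry give $\mathbb E|\langle a,V\rangle|\ge\|V\|(\mathbb E|w_1|)^2=\Omega(\|V\|/m)$. The optimal factor under pure privacy is therefore $\Theta(\sqrt d)$, compared with $\Theta(d)$ for the entrywise maximum norm.

### 7.2 Constant approximation factors

One can also fix $R/r$ and ask for the smallest privacy parameter. Theorem 3.2 applies to every $r$. For $\ell_p$ with $p\ge2$, it remains tight at a constant approximation factor.

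**Theorem 7.3.** *Fix $2\le p\le\infty$ and let $R=25r$. The optimal $\varepsilon$ for solving $(r,R,3/4)$-ANN in $\ell_p^d$ under pure XDP, with expected error at most $n/4$, is $\Theta(d^{1-1/p}/R)$.*

The proof is in Appendix B.

### 7.3 Random zero sets

A random nonempty subset $A$ of a finite metric space is a *$(\zeta,\kappa)$-zero set at scale $R$* if

$$\Pr[x\in A\text{ and }\rho(y,A)\ge R/\zeta]\ge\kappa\quad\text{whenever }\rho(x,y)\ge R .$$

These objects are central in metric embedding theory [4, 9]. They turn out to be equivalent to pure private search.

**Theorem 7.4.** *In every finite metric space, the following hold.*

1. *An $(\varepsilon,0)$-XDP mechanism with total variation at least $1/2$ on all pairs at distance at least $R$ yields a $(20\varepsilon R,1/20)$-zero set at scale $R$.*
2. *A $(\zeta,\kappa)$-zero set at scale $R$ yields a $(2\zeta/R,0)$-XDP mechanism with total variation at least $\kappa/2$ on those pairs.*

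*Proof.* (1) Use the output densities as the base family. By (5), $G$ and hence $u$ are almost surely $\varepsilon$-Lipschitz. For a far pair, (6) and $\mathbb Eu(x)=\mathbb Eu(y)$ give $\mathbb E(u(y)-u(x))_+\ge1/10$. Draw $s$ uniformly from $[0,1]$ and let $A=\{u\le s\}$, or the whole space if this set is empty. With probability at least $1/20$, we have $u(x)\le s\le u(y)-1/20$. In that case $x\in A$ and $\rho(y,A)\ge1/(20\varepsilon)$.

(2) Publish $A$, set $w(x)=\min\{1,\zeta\rho(x,A)/R\}$, and release a bit that equals $1$ with probability $\frac14+\frac12w(x)$. The privacy loss is at most $2|w(x)-w(y)|\le2\zeta\rho(x,y)/R$. The total variation is $\frac12\mathbb E|w(x)-w(y)|$, which is at least $\kappa/2$ for far pairs. □

By the proof of Theorem 3.2, a purely private data structure with accuracy $3/4$ and error at most $n/4$ gives a mechanism as in (1). Conversely, $O(\kappa^{-2})$ copies of the mechanism in (2) form a sensitive base family for small enough $r$. For example, Rao's zero sets [22] give private search on planar graphs with $\varepsilon R=O(1)$.

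For norms, we obtain a purely geometric statement.

**Corollary 7.5.** *Every finite subset of $X$ has an $(80\pi_1(X),1/20)$-zero set at every scale. Conversely, if every finite subset has a $(\zeta,\kappa)$-zero set at scale $R$, then $\zeta\ge\kappa\pi_1(X)/32$.*

*Proof.* For the first claim, apply Theorem 7.4(1) to the base family of Theorem 6.4 with $\delta=0$.

For the second, take a zero set of a fine finite net of a bounded set $B$. The formula in the proof of Theorem 7.4(2) defines a $(2\zeta/R,0)$-XDP mechanism on all of $X$. If the net is fine enough, its total variation is at least $\kappa/4$ on all pairs in $B$ at distance $2R$. Lemma 3.1 gives $4\zeta\ge\kappa\pi_1(X)/8$. □

## 8 Conclusion

The cost of metric-private search in a normed space is determined by a linear quantity, although both the mechanisms and the search procedures may be nonlinear. Under pure privacy, this quantity is $\pi_1(X)$.

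Several questions remain. We have determined the optimal approximation factor when the search radius is at most the protected radius $1/\varepsilon$, but not the full tradeoff for larger radii in every norm. For expected error below one, the pure bounds differ by a factor $O(\log n)$. Finally, the lower bound uses non-interactivity, and protocols that adapt to earlier reports may do better.

## 9 Related Work

The problem and its error measure come from Aumüller and Jensen [6]. Their LocalTop-1 mechanism scales $\varepsilon$ down by a factor of order $\sqrt{\log(m/\delta)}$, where $m$ is the number of filters. The case $p=2$ of our table shows that this dependence on $\delta$ is necessary in high-dimensional Euclidean space. Fernandes et al. [15] construct XDP mechanisms for angular distance from LSH. Near neighbor counting in the central model is studied in [2, 5].

Geometric characterizations were previously known for estimation. Hardt and Talwar [16] introduced the $K$-norm mechanism, which gives approximation $O(d)$ in every norm when followed by ordinary search. Boedihardjo et al. [8] characterize metric-private reconstruction in connected spaces through packing numbers. Wei et al. [26] prove an asymptotic optimality result for Gaussian noise among additive mechanisms. Bassily and Smith [7] reduce pure LDP reports to one bit, and Liu et al. [19] compress private mechanisms using Poisson processes.

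The closest conceptual precedent is the equivalence of sketching and linear embeddings for norms, due to Andoni et al. [3]. Passing from Lipschitz to linear summing norms by differentiation appears in work of Farmer and Johnson [14]. Naor [20] uses Schmuckenschläger's inequality to construct random partitions of normed spaces. Chang et al. [9] construct zero sets with $\zeta=O(\sqrt d)$ and constant $\kappa$ in spaces of doubling dimension $d$ that embed quasisymmetrically into Hilbert space, with constants depending on the embedding. Corollary 7.5 gives the optimal order for every norm.

## A Useful geometric and probabilistic tools

**Lemma A.1** (See [25]). *Let $X$ be a $d$-dimensional normed space.*

- *(John) In suitable coordinates, $|v|_2\le\|v\|\le\sqrt d\,|v|_2$.*
- *(Auerbach) There is a basis of unit vectors whose coordinate functionals have dual norm one.*
- *(Pietsch) $\pi_1(X)$ is the least $K$ for which some random $a$ in the dual unit ball satisfies $\|v\|\le K\,\mathbb E|\langle a,v\rangle|$ for all $v$.*
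- *$\sqrt d\le\pi_1(X)\le d$.*

**Lemma A.2** ([21, 24]). *Marginals of log-concave functions are log-concave. If $K$ is a convex body and $B_X$ is the unit ball, then $t\mapsto\log\mathrm{vol}(K+tB_X)$ is concave on $[0,\infty)$. Its right derivative at $0$ is*

$$h(K)=\frac1{\mathrm{vol}(K)}\int_{\partial K}\|\mathbf n\|_*,$$

*where $\mathbf n$ is the Euclidean unit normal.*

**Lemma A.3** (Khintchine, Hoeffding). *For uniform $w\in\{\pm1\}^d$,*

$$|v|_2/\sqrt2\le\mathbb E|\langle w,v\rangle|\le|v|_2,\qquad\Pr\big[|\langle w,v\rangle|>t|v|_2\big]\le2e^{-t^2/2}.$$

## B Omitted proofs

### B.1 Proof of Lemma 6.1

Let $\mu_j=\Pr[a=a_j]>0$. For $h\in\mathbb R^m$, define

$$\psi_h(z)=\max_j(\langle a_j,z\rangle-h_j),\qquad\Phi(h)=\log\int e^{-\psi_h}-\sum_j\mu_jh_j .$$

The support is symmetric and spanning, so $\max_j\langle a_j,z\rangle\ge\kappa|z|_2$ for some $\kappa>0$. Thus $\Phi$ is finite and continuous.

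Since $\mathbb Ea=0$, the substitution $h_j\mapsto h_j+s+\langle a_j,w\rangle$ leaves $\Phi$ unchanged. When maximizing $\Phi$, we may therefore assume $\min\psi_h=\psi_h(0)=0$. Then all $h_j\ge0$, and $\psi_h(z)\ge(\kappa|z|_2-H)_+$ with $H=\max_jh_j$. Consequently,

$$\Phi(h)\le O(1)+d\log(1+H)-H\min_j\mu_j .$$

This tends to $-\infty$ as $H\to\infty$, so $\Phi$ attains its global maximum.

Outside finitely many hyperplanes, the maximizing index in $\psi_h(z)$ is unique. Hence $\partial\Phi/\partial h_j=\Pr[\nabla\psi_h(Z)=a_j]-\mu_j$, where $Z$ has density proportional to $e^{-\psi_h}$. These derivatives vanish at the maximum. Adding a common constant to the $h_j$ normalizes the density. □

### B.2 Proof of Theorem 7.1

For the upper bound, choose coordinates with $|v|_2\le\|v\|\le D|v|_2$. Let $a=g/t$ with $g\sim\mathcal N(0,I)$ and $t=\sqrt{2\log(1/\delta)}\ge1$. For $\|v\|\le1$,

$$\mathbb E(|\langle a,v\rangle|-1)_+\le\frac1t\int_t^\infty e^{-s^2/2}\,ds\le\delta .$$

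Also $\mathbb E|\langle a,v\rangle|\ge\sqrt{2/\pi}\,\|v\|/(tD)$ for every $v$, which gives the bound.

For the lower bound, let $a$ be $\delta$-admissible with $\|v\|\le K\,\mathbb E|\langle a,v\rangle|$ for all $v$. By Lemma A.1, we may assume $K\le d$. An Auerbach basis satisfies $\|a\|_*\le\sum_i|\langle a,e_i\rangle|$, so $\mathbb E(\|a\|_*-d)_+\le d\delta$. Put $b=a\min\{1,d/\|a\|_*\}$. For every unit vector $v$,

$$\mathbb E|\langle b,v\rangle|\ge\frac1K-d\delta\ge\frac3{4K},\qquad\mathbb E\langle b,v\rangle^2\le1+(d+1)\delta\le\frac32 .$$

The second estimate uses $s^2\le1+(d+1)(s-1)_+$ for $0\le s\le d$. The inner product norm $(\mathbb E\langle b,v\rangle^2)^{1/2}$ thus shows that $D\le\frac43\sqrt{3/2}\,K\le2K$. □

### B.3 Proof of Theorem 7.2

*Upper bound.* Let $A=d^{1/2-1/p}\sqrt L$ if $p\ge2$, and $A=L^{1-1/p}$ if $p<2$. Take $a=w/(3A)$ with $w$ uniform on $\{\pm1\}^d$.

If $L=d$, then $A=d^{1-1/p}=\|w\|_*$, so $a$ is $0$-admissible. Otherwise, every $v$ in the unit ball splits as $v'+v''$ with $\|v'\|_1\le A$ and $|v''|_2\le A/\sqrt L$. For $p\ge2$, take $v'=0$. For $p<2$, let $v'$ consist of the coordinates exceeding $L^{-1/p}$ in absolute value. By Lemma A.3,

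$$\mathbb E(|\langle a,v\rangle|-1)_+\le\frac23\int_2^\infty e^{-s^2L/2}\,ds\le e^{-L}=\delta .$$

Finally, $\mathbb E|\langle a,v\rangle|\ge|v|_2/(3\sqrt2A)$ and $|v|_2\ge\min\{1,d^{1/2-1/p}\}\|v\|_p$. This gives the claimed bound.

*Lower bound.* Let $a$ be $\delta$-admissible with $\|v\|_p\le K\,\mathbb E|\langle a,v\rangle|$ for all $v$. For any finite set $V$ of at most $1/\delta$ vectors in the unit ball,

$$\mathbb E\max_{v\in V}|\langle a,v\rangle|\le1+|V|\delta\le2.\tag{7}$$

Suppose first that $p\ge2$. Choose $m=\lfloor L\rfloor$ disjoint blocks of $s=\lfloor d/m\rfloor$ coordinates each. Since $\mathbb E|a_i|\ge1/K$, Khintchine's inequality and Cauchy–Schwarz give a sign vector $w_j$ supported on block $j$ with $\mathbb E|\langle a,w_j\rangle|\ge\sqrt{s/2}/K$. Apply (7) to the $2^m$ vectors $d^{-1/p}\sum_j\pm w_j$. It gives $d^{-1/p}m\sqrt{s/2}\le2K$, and hence $K\ge d^{1/2-1/p}\sqrt m/4$.

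Now suppose that $p<2$. Averaging over sign vectors $v$ gives $\mathbb E|a|_2\ge d^{1/p}/K$. Let $a^*_s$ be the $s$-th largest absolute value of a coordinate of $a$, and set

$$t=\lfloor d/s\rfloor,\qquad k=\min\Big\{s,\Big\lfloor\frac{\log(1/\delta)}{\log(2t)}\Big\rfloor\Big\}\ge1,$$

with $k=s$ if $\delta=0$. Choose $k$ disjoint blocks of size $t$ uniformly at random. Apply (7) to the $(2t)^k$ vectors that have one entry $\pm k^{-1/p}$ in each block and zeros elsewhere. Each block contains one of the $s$ largest coordinates with probability at least $1-e^{-1/2}>1/3$. Therefore $\mathbb Ea_s^*\le6k^{1/p-1}$.

Summing over the powers of two $s\le d$ yields

$$\mathbb E|a|_2\le\sum_s\sqrt s\,\mathbb Ea_s^*\le6\sum_s\Big(s^{1/p-1/2}+\sqrt s\Big(\frac{2\log(2d/s)}L\Big)^{1-1/p}\Big)=O\big(\sqrt d\,L^{1/p-1}\big).$$

The last step uses $p<2$ and $L\le d$. Thus $K=\Omega(d^{1/p-1/2}L^{1-1/p})$. □

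### B.4 Proof of Theorem 7.3

The lower bound follows from Theorems 3.2 and 7.2.

For $p=2$, take $a$ uniform on a Euclidean sphere of radius $\Theta(\sqrt d/R)$, chosen so that $\mathbb E|\langle a,v\rangle|=2|v|_2/R$. Discretize it as in Theorem 6.4, so that this expectation lies between $1.9|v|_2/R$ and $2|v|_2/R$. By Lemmas 6.2 and 6.3, the base family is $(O(\sqrt d/R),0)$-smooth and $(R/25,R)$-sensitive. Theorem 5.3 with constant $k$ completes this case.

For $p>2$, scale so that $R=6$, and let $p'=p/(p-1)$. We use the max-stability of exponential variables, as in [1]. Publish the box $Q=\prod_i[-w_i,w_i]$, where the $w_i^p$ are independent exponentials of mean one. Then

$$\Pr[v\in Q]=\exp(-\|v\|_p^p).$$

For $p=\infty$, take $w_i=1$ and $p'=1$.

On $Q$, consider the log-concave density $F(z)=\prod_iw_i^{-1}\cos^2(\pi z_i/(2w_i))$. Under $F$, the variable $\partial_i\log F$ has second moment $\pi^2/w_i^2$. Since $p'\le2$, Jensen's inequality gives

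$$\int\|\nabla F\|_{p'}\le\pi\Big(\sum_iw_i^{-p'}\Big)^{1/p'}.$$

Draw a public level $s>0$ with density $\mathrm{vol}\{F\ge s\}$, and let $K=\{F\ge s\}$, a convex body inside $Q$. By the coarea formula, $\mathbb E_s\,h(K)=\int\|\nabla F\|_{p'}$. Since $p'<p$, the moment $\mathbb Ew_i^{-p'}$ is finite. Hence $\mathbb E\,h(K)=O(d^{1-1/p})$.

Set $\varepsilon=8\,\mathbb E\,h(K)$. Each user releases $y=x+Z$, where $Z$ has density proportional to $\exp(-\varepsilon\,\mathrm{dist}_{\ell_p}(z,K))$. This is $(\varepsilon,0)$-XDP by the triangle inequality. If $h(K)<\varepsilon$, Lemma A.2 bounds the normalizing constant by

$$\int_0^\infty\varepsilon e^{-\varepsilon t}\,\mathrm{vol}(K+tB_X)\,dt\le\frac{\mathrm{vol}(K)}{1-h(K)/\varepsilon}.$$

So $\Pr[Z\notin K\mid K]\le h(K)/\varepsilon$ in all cases, and $\Pr[Z\notin Q]\le1/8$.

The server returns the user if $y-q\in2Q$. A close user is missed only if $Z\notin Q$ or $x-q\notin Q$. This has probability at most $1/8+(6/25)^2<1/4$. A far user is returned only if $Z\notin Q$ or $x-q\in3Q$. This has probability at most $1/8+e^{-4}<1/4$. □
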